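# Optimal Regret for Mixtures of Generative Models: Minimax Rates at Every Curvature and the Exact Asymptotic Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of generative models can outscore each of its components, and its weights can be learned while samples are being generated. For $m$ models, $T$ samples and a quadratic kernel loss, Rezaei, Farnia and Li proved an average regret bound of $O(\sqrt{m\log T/T})$. We give an algorithm with regret
$$O\Big(\min\Big\{\sqrt{m/T},\ \lambda^{-1/3}(m/T)^{2/3}\Big\}\Big),$$
where $\lambda\ge0$ is the curvature of the loss at the optimal mixture. The algorithm knows neither $\lambda$ nor $T$, and the optimal mixture may lie on the boundary of the simplex. We prove a lower bound that matches in $m$, $T$ and $\lambda$ up to a universal constant. On every nondegenerate instance, the same algorithm has regret $(C^*+o(1))\log T/T$, where $C^*$ is an explicit constant that no consistent algorithm can improve. Its regret is $O(1/T)$ when some optimal mixture uses every model. Finally, we show that no algorithm attaining the minimax rates can dispense with the nondegeneracy condition.

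## 1 Introduction

A user with access to several trained generative models need not commit to one of them. Given models with distributions $P_1,\dots,P_m$, the user can sample from a mixture $\alpha_1P_1+\dots+\alpha_mP_m$. Rezaei et al. (2025) observed that this can improve scores that reward diversity, such as the Kernel Inception Distance (KID) and the Rényi Kernel Entropy (RKE). They formulated the choice of weights as a bandit problem. Their main result (Theorem 2 there) bounds the average regret of the Mixture-UCB-CAB algorithm by $4\Delta_L\sqrt{\beta m\log T/T}$, where $\beta\ge4$ and $\Delta_L$ is the sensitivity of the loss.

This bound is nearly tight because the problem includes the ordinary multi-armed bandit. In that special case, however, the loss is linear and mixing brings no benefit. This raises a question: how many samples are wasted when the loss is curved, both in the worst case and for a fixed collection of models?

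### 1.1 Learning Mixtures at the Optimal Rate: The Mixture-UCB-DT Algorithm

We answer this question with an algorithm called Mixture-UCB-DT. It keeps the quadratic program of Mixture-UCB-CAB and changes the exploration in two ways. First, the bonus of an arm is computed from its *doubling times*, the times at which its sample count reached $1,2,4,\dots$. The resulting estimates are optimistic on average over time, though not necessarily in each round. Second, arms with few samples undergo a likelihood test that is valid in an infinite-dimensional feature space.

Our contributions are:

- Removing the logarithm from the bound of Rezaei et al., and proving a faster rate that adapts to unknown curvature (Theorem 1).
- Proving a matching minimax lower bound (Theorem 2).
- Attaining the exact asymptotic regret on all nondegenerate instances with the same algorithm (Theorems 3 and 4(a)).
- Showing that the restriction to nondegenerate instances is necessary (Theorem 4(b)).

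## 2 Related Work

**Mixtures of Generative Models.** Our model and regret are those of Rezaei et al. (2025). Dibaei Nia and Farnia (2026) analyze a greedy rule for several scores. Under conditions that keep the mixture in the interior of the simplex, they obtain average regret $\tilde O(T^{-1/2})$. Mixtures of arms under other utilities are studied by Tatlı et al. (2025) and by Carrasco and Cholaquidis (2026).

**Bandits with Convex Objectives.** Agrawal and Devanur (2014) obtain $\tilde O(T^{-1/2})$ rates for concave functions of an average reward vector. The closest fast rates are those of Berthet and Perchet (2017), for convex functions of the pull proportions. They prove $O(\log T/T)$ for a minimizer at a vertex with positive gaps. For strongly convex losses with an interior minimizer they prove $O(\log^2T/T)$, with constants that diverge near the boundary. They also remark that sharper confidence intervals could remove the logarithm from their $\sqrt{m\log T/T}$ bound. Their $T^{-2/3}$ lower bound concerns a different feedback model, in which an arm reveals information about another arm. For kernel losses, our bounds are uniform up to the boundary, cover minimizers on any face, and give $O(1/T)$ in the interior.

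**Multi-Armed Bandit Algorithms.** For linear losses, the asymptotic lower bound is due to Lai and Robbins (1985) and Burnetas and Katehakis (1996), and MOSS attains the minimax rate (Audibert and Bubeck, 2009). Both are attained together by Ménard and Garivier (2017) and by KL-UCB-switch (Garivier et al., 2022). From the latter we take the idea of treating rarely and frequently pulled arms differently. Confidence levels that depend on the data appear in Lattimore (2018).

Our test uses the duality of Honda and Takemura (2010). Its analysis derives concentration from an online regret bound, following Rakhlin and Sridharan (2017), Agrawal et al. (2021) and Orabona and Jun (2024). The last step in the proof of Theorem 1 is a self-bounding argument, as in Zimmert and Seldin (2021).

## 3 Preliminaries

### 3.1 Kernel-Based Losses

Write $Pg=\mathbb E_{X\sim P}[g(X)]$. Let $\kappa:\mathcal X^2\to[\kappa_0,\kappa_1]$ be a positive semidefinite kernel, with a measurable feature map $\phi$ into a separable Hilbert space. Let $f:\mathcal X\to[f_0,f_1]$ be measurable. With $\mu_P=P\phi$, the loss is
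$$L(P)=\mathbb E_{X,X'\overset{\rm iid}{\sim}P}[\kappa(X,X')]+Pf=\|\mu_P\|^2+Pf. \tag{1}$$
This covers KID, the inverse RKE mode count, and their combinations with linear quality scores.

We rescale so that $\Delta_L:=2(\kappa_1-\kappa_0)+(f_1-f_0)=1$. The closed convex hull $\Theta$ of $\phi(\mathcal X)$ then has diameter at most $1$. For $\theta\in\Theta$, the function $g_\theta=f+2\langle\theta,\phi\rangle$ takes values in an interval of length $1$, and
$$Pg_\theta=L(P)+\|\theta\|^2-\|\mu_P-\theta\|^2. \tag{2}$$

### 3.2 Standard Tools

**(F1)** (Pinelis, 1994, Theorem 3.5.) A martingale $(S_k)$ in a separable Hilbert space, with $S_0=0$ and increments of norm at most $b$, satisfies $\mathbb P(\max_{k\le n}\|S_k\|\ge y)\le2e^{-y^2/(2nb^2)}$.

**(F2)** (Zinkevich, 2003.) Let $\mathcal V\ni0$ be a closed convex subset of a Hilbert space, with $\|u\|\le M$ on $\mathcal V$. Let $\varphi_1,\dots,\varphi_n$ be concave on $\mathcal V$, with gradients of norm at most $G$. Projected online gradient ascent from $0$, with step $M/(G\sqrt n)$, gives points $u_a\in\mathcal V$ that depend only on $\varphi_1,\dots,\varphi_{a-1}$ and satisfy $\sum_a\varphi_a(u_a)\ge\sup_{u\in\mathcal V}\sum_a\varphi_a(u)-MG\sqrt n$.

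**(F3)** (Lattimore and Szepesvári, 2020, Chapters 14–15.) Let $\mathbb P,\mathbb P'$ be the laws of a $T$-round bandit history before and after $P_i$ is replaced by $Q$. Their divergence is $\mathsf D=\mathbb E[n_i(T)]\,\mathrm{KL}(P_i\|Q)$, where $n_i(T)$ counts the pulls of arm $i$. For every event $\mathcal A$, we have $|\mathbb P(\mathcal A)-\mathbb P'(\mathcal A)|\le\sqrt{\mathsf D/2}$ and $\mathbb P(\mathcal A^c)+\mathbb P'(\mathcal A)\ge e^{-\mathsf D}/2$.

## 4 Gaps and Curvature of Optimal Mixtures

An *instance* is a list $P_1,\dots,P_m$ of distributions on $\mathcal X$, with $m\ge2$. Write $\mu_i=\mu_{P_i}$. For a probability vector $\alpha$, write $\mu_\alpha=\sum_i\alpha_i\mu_i$ and $L(\alpha)=L(\sum_i\alpha_iP_i)$. Fix a minimizer $\alpha^*$, with mixture $P^*$, embedding $\mu^*$ and loss $L^*$.

Define the *witness* $h=g_{\mu^*}-P^*g_{\mu^*}$, which satisfies $|h|\le1$, and the *gaps* $d_i=P_ih$. By (2), every distribution $P$ satisfies
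$$L(P)-L^*=Ph+\|\mu_P-\mu^*\|^2. \tag{3}$$
First-order optimality gives $d_i\ge0$, with equality if $\alpha_i^*>0$. Hence
$$r(\alpha):=L(\alpha)-L^*=d^\top\alpha+\|\mu_\alpha-\mu^*\|^2\in[0,2].$$
In particular, $\mu^*$, $h$ and $d$ do not depend on the chosen minimizer.

The *curvature* of the instance is
$$\lambda=\inf_{\alpha\ne\alpha^*}\frac{r(\alpha)}{\|\alpha-\alpha^*\|_1^2}\in[0,2].$$
It is positive exactly when the minimizer is unique. Indeed, $r(\alpha^*+v)\ge(d^\top v)^2+\|\sum_iv_i\mu_i\|^2$. Under uniqueness, this quadratic form is positive on the compact set of feasible unit directions $v$.

An instance is *nondegenerate* if some minimizer gives positive weight to every arm with $d_i=0$. This is the usual strict complementarity condition. It allows several minimizers, and it holds for every linear loss.

Finally, for $d_i>0$ let
$$K_i=\inf\{\mathrm{KL}(P_i\|Q):Qh<0\},\qquad\text{and set}\qquad C^*=\sum_{i:\,d_i>0}\frac{d_i}{K_i}.$$
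Here $\inf\emptyset=\infty$, and $K_i\ge2d_i^2$ by Pinsker's inequality. By (3), $Qh<0$ means that adding a small amount of $Q$ would improve $P^*$.

## 5 Online Selection of Optimal Mixtures

At time $t=0,1,\dots$, the learner pulls an arm $I_{t+1}$ and receives a fresh sample $x^{(t+1)}\sim P_{I_{t+1}}$. Let $\mathbf n(t)=(n_i(t))_i$ be the counts after $t$ pulls, and let $x_{i,a}$ be the $a$-th sample of arm $i$. Let $\hat P^{(T)}$ be the empirical distribution of the first $T$ samples, with embedding $\hat\mu_T$. By (3), the average regret is
$$R_T:=\mathbb E[L(\hat P^{(T)})]-L^*=\frac1T\sum_id_i\,\mathbb E[n_i(T)]+\mathbb E\|\hat\mu_T-\mu^*\|^2. \tag{4}$$

### 5.1 Mixture Upper Confidence Bound – Doubling Times

For $t\ge m$, let $\ell_t=\log(et/m)$. Call arm $i$ *young* if $n_i(t)\le\ell_t^2$, and *mature* otherwise. Its doubling times are $\sigma_{i,j}=\inf\{t\ge m:n_i(t)\ge2^j\}$ for $j\ge0$. A young arm has bonus $\epsilon_{i,t}=0$. A mature arm has bonus
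$$\epsilon_{i,t}=\frac{50}{n_i(t)}\sum_{j\ge0:\,2^j\le n_i(t)}\sqrt{2^j\log\frac{et}{\sigma_{i,j}}}. \tag{5}$$
Let $\hat P_{i,t}$ be the empirical distribution of arm $i$. We solve the convex quadratic program
$$\alpha_t\in\arg\min_\alpha\Big\{L\Big(\sum_i\alpha_i\hat P_{i,t}\Big)-\sum_i\alpha_i\epsilon_{i,t}\Big\} \tag{6}$$
over probability vectors, and set
$$\theta_t=\sum_i\alpha_{t,i}\,\hat P_{i,t}\phi,\qquad g_t=g_{\theta_t},\qquad c_t=\min_i\big(\hat P_{i,t}g_t-\epsilon_{i,t}\big).$$
The function $g_t-c_t$ estimates the witness, and evaluating it requires only $\kappa$ and $f$.

For a young arm with $n=n_i(t)$, put $h_{i,t}=g_t-c_t-n^{-1/2}$ and
$$J_{i,t}=\max\Big\{\sum_{a=1}^n\log\big(1+v\,h_{i,t}(x_{i,a})\big):\ 0\le v\le n^{1/6},\ \ 1+v\inf_xh_{i,t}(x)\ge n^{-1/6}\Big\}. \tag{7}$$
The arm is *cleared* at time $t$ if $J_{i,t}\ge\ell_t+2\log\ell_t+5n^{5/6}$. Clearance is evidence that the arm cannot improve the current mixture.

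> **Algorithm 1: Mixture-UCB-DT**
>
> Pull each arm once. Then, for $t=m,m+1,\dots$:
> 1. Compute $\alpha_t$ by (6), and compute (7) for each young arm.
> 2. If some young arm is not cleared, pull such an arm with the fewest samples (a *test round*).
> 3. Otherwise, pull an arm drawn from $\alpha_t$ (a *mixture round*).

Ties are broken by any fixed measurable rule.

### 5.2 Minimax Regret

**Theorem 1.** *There is a universal constant $C$ such that, for every loss (1) with $\Delta_L=1$, every instance and every $T\ge m$, Mixture-UCB-DT satisfies*
$$R_T\le C\min\Big\{\sqrt{\frac mT},\ \lambda^{-1/3}\Big(\frac mT\Big)^{2/3}\Big\}.$$

The proof is in Appendix A.2. The second term is the smaller one as soon as $\lambda>\sqrt{m/T}$. Neither term can be improved, even if the curvature and horizon are known.

**Theorem 2.** *There are a loss (1) with $\Delta_L=1$ and a universal $c>0$ with the following property. For all $T\ge m\ge2$ and $\lambda_0\in[0,1/128]$, and for every algorithm, some instance of curvature at least $\lambda_0$ has*
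$$R_T\ge c\min\Big\{\sqrt{\frac mT},\ \lambda_0^{-1/3}\Big(\frac mT\Big)^{2/3}\Big\}.$$

The proof is in Appendix A.3. In the hard instances, one unknown model deserves a small positive weight.

### 5.3 Regret on a Fixed Instance

**Theorem 3.** *Mixture-UCB-DT has the following properties.*

*(a) On every instance, $\mathbb E[n_i(T)]/\log T\to1/K_i$ for each arm with $d_i>0$.*

*(b) On every nondegenerate instance, $\mathbb E\|\hat\mu_T-\mu^*\|^2=O(1/T)$. Consequently,*
$$\lim_{T\to\infty}\frac{T\,R_T}{\log T}=C^*,$$
*and $R_T=O(1/T)$ if some optimal mixture uses every arm.*

The proof is in Appendix A.4. To state the converse, call an algorithm *consistent* if, on every instance and for all $\varepsilon,\rho>0$,
$$\mathbb P\big(r(\mathbf n(T)/T)\ge\varepsilon\big)=O(T^{\rho-1}).$$
We show in Appendix A.4 that Mixture-UCB-DT is consistent. By (8) below and Markov's inequality, so is any algorithm with $R_T\le T^{-1+o(1)}$ on all instances.

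**Theorem 4.** *Fix the loss and $m$.*

*(a) On every instance, a consistent algorithm has $\liminf_T\mathbb E[n_i(T)]/\log T\ge1/K_i$ whenever $d_i>0$. Hence $\liminf_TTR_T/\log T\ge C^*$.*

*(b) Suppose that, for each $\lambda_0>0$, an algorithm has regret $O(T^{-2/3})$ uniformly over instances of curvature at least $\lambda_0$. Consider an instance in which $\mu_1,\dots,\mu_m$ are affinely independent and some arm has $d_i=\alpha_i^*=0$ and $P_ih^2>0$. On this instance, $R_T=\Omega(T^{-2/3})$.*

The proof is in Appendix A.5. By part (b), no algorithm with the guarantee of Theorem 1 can satisfy Theorem 3(b) without the nondegeneracy condition.

## 6 Conclusion and Limitations

One algorithm attains the minimax regret of the mixture bandit across curvature classes, together with the optimal asymptotic constant on nondegenerate instances.

The numerical constants were chosen to keep the proofs short. They are much larger than those of Rezaei et al., and we make no empirical claims. Theorem 2 concerns one particular loss, so specific scores may allow better worst-case rates. The test (7) uses $\inf_xg_t(x)$, which may be hard to compute. Replacing it by $f_0+2\kappa_0$ leaves Theorem 1 and its proof unchanged, but our proof of the exact constant needs the true infimum.

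## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- S. Agrawal, W. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. *NeurIPS*, 2017.
- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*, 1996.
- M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.
- B. Dibaei Nia and F. Farnia. Mixture-Greedy for online generative model selection: Is UCB necessary in diversity-aware multi-armed bandits? arXiv:2603.21716, 2026.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.
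- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. *ALT*, 2017.
- F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 2024.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.
- P. Rezaei, F. Farnia and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms. *ICLR*, 2025. arXiv:2412.17622.
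- M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam and A. Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. *AISTATS*, 2025.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Appendix

The letter $C$ denotes universal constants. Constants in $O(\cdot)$ may depend on the instance and on fixed auxiliary parameters, but not on $T$. We draw all samples $x_{i,a}$ and the algorithm's random seeds independently in advance.

### A.1 Auxiliary Lemmas

Let $p_t$ be the conditional law of $I_{t+1}$ given the first $t$ pulls. Both $\phi(x^{(t+1)})-\mu_{p_t}$ and $\phi(x^{(t+1)})-\mu_{I_{t+1}}$ are martingale differences of norm at most $1$. So (4) and convexity give, for any algorithm,
$$R_T\le\frac2T\Big(1+\mathbb E\sum_{t<T}r(p_t)\Big),\qquad \mathbb E\,r\Big(\frac{\mathbf n(T)}T\Big)\le2R_T+\frac2T,\qquad r\Big(\frac{\mathbb E\,\mathbf n(T)}T\Big)\le R_T. \tag{8}$$

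Now consider Mixture-UCB-DT, and let $\mathcal M\subseteq\{m,\dots,T-1\}$ be its set of mixture rounds. Each arm is pulled in at most $\ell_T^2$ test rounds, so at most $2m\ell_T^2$ times $t<T$ lie outside $\mathcal M$. Since $\sigma_{i,j}\ge m$, a mature arm has $\epsilon_{i,t}\le200\sqrt{\ell_t/n_i(t)}$. Thus every arm has $\epsilon_{i,t}\le200\,n_i(t)^{-1/4}$.

**Estimation errors.** Put $z=\sqrt5\,(\phi,h)$ and $u_\theta=(2(\theta-\mu^*),1)/\sqrt5$ for $\theta\in\Theta$. Then $\|u_\theta\|\le1$, and $g_\theta-\langle u_\theta,z\rangle$ is constant. Let
$$\zeta_{i,a}=z(x_{i,a})-P_iz,\qquad D_{i,n}=\Big\|\frac1n\sum_{a\le n}\zeta_{i,a}\Big\|.$$
We have $\|\zeta_{i,a}\|\le\sqrt{10}\le4$, so (F1) gives
$$\mathbb P(\sqrt n\,D_{i,n}\ge y)\le2e^{-y^2/32}. \tag{9}$$
The quantity $D_{i,n_i(t)}$ bounds $\|\hat P_{i,t}\phi-\mu_i\|$, and it bounds $|\hat P_{i,t}g_\theta-P_ig_\theta|$ for every $\theta\in\Theta$.

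**One round.** For $t\ge m$, define
$$s_{i,t}=P_ig_t-c_t,\qquad w_{i,t}=\epsilon_{i,t}+D_{i,n_i(t)}\le204,$$
$$B_t=\sum_i\alpha_{t,i}w_{i,t},\qquad \Gamma_t=2B_t+2\sum_i\alpha_i^*\max\{-s_{i,t},0\}.$$
The $i$-th partial derivative of the objective in (6) at $\alpha_t$ is $\hat P_{i,t}g_t-\epsilon_{i,t}$. It is at least $c_t$, with equality if $\alpha_{t,i}>0$. Therefore
$$s_{i,t}\ge\epsilon_{i,t}-D_{i,n_i(t)}\ \text{ for all }i,\qquad s_{i,t}\le w_{i,t}\ \text{ if }\alpha_{t,i}>0. \tag{10}$$
Applying (2) with $\theta=\theta_t$ to the mixtures $\alpha_t$ and $\alpha^*$ gives
$$r(\alpha_t)+\|\theta_t-\mu^*\|^2+\sum_i\alpha_i^*s_{i,t}=\sum_i\alpha_{t,i}s_{i,t}+\|\theta_t-\mu_{\alpha_t}\|^2\le2B_t. \tag{11}$$
The inequality uses (10) and $\|\theta_t-\mu_{\alpha_t}\|\le\min\{1,B_t\}$. It follows that
$$r(\alpha_t)+\|\theta_t-\mu^*\|^2+\sum_i\alpha_i^*|s_{i,t}|\le\Gamma_t. \tag{12}$$
From the definitions and (12),
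$$g_t-c_t-h=2\langle\theta_t-\mu^*,\phi-\mu^*\rangle+\sum_i\alpha_i^*s_{i,t},\qquad\sup_x|g_t-c_t-h|\le2\sqrt{\Gamma_t}+\Gamma_t. \tag{13}$$

Say that a young arm is *wrongly cleared* if it is cleared while $s_{i,t}\le n_i(t)^{-1/2}$.

**Lemma 1.** *For each arm, the expected number of times $t\ge m$ at which it is wrongly cleared is at most $Cm$.*

*Proof.* Fix $i$ and $n$, and define
$$\mathcal V=\{u:\ \|u\|\le n^{1/6},\ \ 1+\langle u,z(x)-P_iz\rangle\ge n^{-1/6}\text{ for all }x\},$$
$$\Lambda_n=\sup_{u\in\mathcal V}\sum_{a\le n}\log(1+\langle u,\zeta_{i,a}\rangle).$$
The summands are concave, with gradients of norm at most $4n^{1/6}$. By (F2), there are predictable $u_a\in\mathcal V$ with
$$e^{\Lambda_n-4n^{5/6}}\le\prod_{a\le n}(1+\langle u_a,\zeta_{i,a}\rangle).$$
The product is positive and has mean $1$. Hence $\mathbb P(\Lambda_n\ge4n^{5/6}+y)\le e^{-y}$.

Suppose the arm is wrongly cleared at time $t$ with $n_i(t)=n$. Then $P_ih_{i,t}\le0$. Let $v$ attain the maximum in (7), and put $u=vu_{\theta_t}$. For every $x$,
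$$\langle u,z(x)-P_iz\rangle=v\big(h_{i,t}(x)-P_ih_{i,t}\big)\ge v\,h_{i,t}(x).$$
So $u\in\mathcal V$ and $\Lambda_n\ge J_{i,t}$. A union bound over $n$ shows that the probability of a wrong clearance at time $t$ is at most
$$\sum_{n\ge1}e^{-\ell_t-2\log\ell_t-n^{5/6}}\le\frac{Cm}{t\ell_t^2}.$$
Finally, $\sum_{t\ge m}1/(t\ell_t^2)\le2$. ∎

For $\tau>0$, let $\psi(x)=x\min\{1,x^2/\tau^2\}$. For $\tau=0$, let $\psi(x)=x$. This function is odd and increasing, with $|\psi(x)|\le|x|$ and $|x-\psi(x)|\le\tau$. For $x,y\ge0$,
$$\psi(yx)\le\max\{y,y^3\}\psi(x),\qquad\psi(x-y)\ge\psi(x/2)-2\psi(y),\qquad\sum_{n\ge1}\psi(n^{-1/2})\le\frac4\tau. \tag{14}$$
The first inequality is immediate. The second follows by treating $y\le x/2$ and $y>x/2$ separately. The third follows by comparison with an integral.

The next lemma is the main step. It charges failures of optimism to the surplus of optimism in earlier rounds.

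**Lemma 2.** *There are $\xi_{i,t}\ge0$ such that $s_{i,t}\ge n_i(t)^{-1/2}-\xi_{i,t}$ for all $i$ and all $t\in\mathcal M$, and such that the following holds. For every fixed $\tau\ge0$, the sums*
$$U=\sum_{t\in\mathcal M}\sum_i\alpha_i^*\,\psi\big(n_i(t)^{-1/2}/2\big),\qquad\Xi=\sum_{t\in\mathcal M}\sum_i\alpha_i^*\,\psi(\xi_{i,t})$$
*satisfy*
$$\mathbb E\,\Xi\le\tfrac12\mathbb E\,U+Cm\ell_T^2,\qquad\|\Xi\|_{L^2}\le\tfrac12\|U\|_{L^2}+C\sqrt{mT}.$$

*Proof.* **Step 1: construction.** Let *block* $(i,j)$ consist of the samples $x_{i,a}$ with $2^j\le a<2^{j+1}$. Define, for $t\ge\sigma_{i,j}$,
$$Y_{i,j}=2^{-j/2}\max_{2^j\le k<2^{j+1}}\Big\|\sum_{a=2^j}^k\zeta_{i,a}\Big\|,\qquad Z_{i,j,t}=\Big(Y_{i,j}+2-50\sqrt{\log(et/\sigma_{i,j})}\Big)_+.$$
With $n=n_i(t)$, we have $nD_{i,n}\le\sum_{2^j\le n}2^{j/2}Y_{i,j}$. For a mature arm, (5) and (10) therefore give
$$s_{i,t}\ge\frac1n\sum_{2^j\le n}2^{j/2}(2-Z_{i,j,t})\ge n^{-1/2}-2\max_{2^j\le n}2^{-j/2}Z_{i,j,t}.$$
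Here we used that the largest $2^j\le n$ exceeds $n/2$, and that $\sum_{2^j\le n}2^j\le2n$. For a mature arm, let $\xi_{i,t}$ be the subtracted term.

In a mixture round, every young arm is cleared. Set $\xi_{i,t}=2$ if it is wrongly cleared, and $\xi_{i,t}=0$ otherwise. This choice is valid because $c_t\le\sup g_t$ implies $s_{i,t}\ge-1$.

**Step 2: the cost of one block.** Drop the indices $i,j$. We can have $Z_t>0$ only if $Y>48$ and $t<\sigma e^{(Y+2)^2/2500}$. Also $Z_t\le Y+2$. By (14),
$$\sum_{t\ge\sigma}\psi(2\cdot2^{-j/2}Z_t)\le\sigma\,\psi(2^{-j/2}/2)\,W,\qquad W:=64(Y+2)^3e^{(Y+2)^2/2500}\,\mathbf 1\{Y>48\}.$$
By (F1), $\mathbb P(Y\ge y)\le2e^{-y^2/32}$, so
$$\mathbb E W^2\le\sum_{k\ge48}8192\,(k+3)^6e^{(k+3)^2/1250-k^2/32}\le10^{-6}.$$
Indeed, the first term is below $e^{-37}$, and each later term is less than half its predecessor.

For a block $\beta=(i,j)$, let $\chi_\beta=\alpha_i^*\sigma_{i,j}\psi(2^{-j/2}/2)$ if $\sigma_{i,j}<T$, and let $\chi_\beta=0$ otherwise. Put $X=\sum_\beta\chi_\beta$ and $G=\sum_\beta\chi_\beta W_\beta$. Only blocks with $2^j\le T$ contribute. We have
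$$\Xi\le G+2F,$$
where $F$ is the $\alpha^*$-weighted number of wrong clearances before time $T$. Lemma 1 gives $\mathbb EF\le Cm$. Since $F\le T$, it also gives $\|F\|_{L^2}\le C\sqrt{mT}$.

**Step 3: charging to earlier rounds.** Writing $\sigma_{i,j}=\sum_{t\ge0}\mathbf 1\{t<\sigma_{i,j}\}$, we get
$$X\le\sum_{t<T}\sum_i\alpha_i^*\sum_{j:\,\sigma_{i,j}>t}\psi(2^{-j/2}/2).$$
The innermost sum is always at most $2$. For $t\in\mathcal M$ it runs over $2^j>n_i(t)$, so by (14) it is at most $4\psi(n_i(t)^{-1/2}/2)$. Hence $X\le4U+4m\ell_T^2$.

**Step 4: independence.** Order the blocks with $\sigma_\beta<T$ by $\sigma_\beta$, breaking ties by the arm index, and write $\prec$ for this order. Changing the samples in block $\beta$ changes neither $\sigma_\beta$ nor the arms $I_1,\dots,I_{\sigma_\beta}$. For $j=0$, this holds because the initial pulls are fixed. For $j\ge1$, it holds because these arms are chosen before any sample of the block is seen.

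It follows that $W_\beta$ is independent of $\chi_\beta$ and of $\chi_\beta\sum_{\beta'\prec\beta}\chi_{\beta'}W_{\beta'}$. Thus $\mathbb EG\le10^{-3}\,\mathbb EX$. Expanding the square gives
$$\mathbb EG^2\le10^{-6}\,\mathbb EX^2+2\cdot10^{-3}\,\mathbb E[XG],$$
so $\|G\|_{L^2}\le3\cdot10^{-3}\|X\|_{L^2}$ by Cauchy–Schwarz. Both claims now follow from Steps 2 and 3, since $m\ell_T^2\le C\sqrt{mT}$. ∎

We next show that the bonus is small unless the counts have strayed from the optimal proportions. Define
$$H_i=\max_{1\le t\le T}(T/t)^{1/4}\,|n_i(t)-\alpha_i^*t|\le T,\qquad V=\sum_{t=0}^{T-1}\Big(\frac T{t+1}\Big)^{1/4}\mathbb E\|p_t-\alpha^*\|_1.$$

**Lemma 3.** *If $m\le t\le T$ and $n=n_i(t)$, then $\epsilon_{i,t}\le\bar\epsilon_{i,n}:=Cn^{-3/4}(n+H_i)^{1/4}$. Moreover, $\sum_i\mathbb EH_i\le V+C\sqrt{mT}$.*

*Proof.* Let $2^j\le n$ and $\sigma=\sigma_{i,j}$, so that $n_i(\sigma)=2^j$. If $\alpha_i^*\sigma\le2^{j-1}$, then $H_i\ge(t/\sigma)^{1/4}2^{j-1}$. Otherwise, $n+H_i\ge\alpha_i^*t\ge(t/\sigma)2^{j-1}$. In both cases $t/\sigma\le y^4$, where $y=2^{1-j}(n+H_i)\ge1$. Substituting $\sqrt{\log(ey^4)}\le3y^{1/4}$ into (5) and summing the geometric series proves the first claim.

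For the second claim, consider the martingales $M_i(t)=n_i(t)-\sum_{t'<t}p_{t',i}$. They satisfy $\sum_i\mathbb EM_i(t)^2\le t$. The inequalities of Doob and Cauchy–Schwarz give $\sum_i\mathbb E\max_{t\le N}|M_i(t)|\le2\sqrt{mN}$. Now write $n_i(t)-\alpha_i^*t=\sum_{t'<t}(p_{t',i}-\alpha_i^*)+M_i(t)$, and split the range of $t$ dyadically for the martingale term. This yields
$$\sum_i\mathbb EH_i\le V+\sum_{k\ge0}2^{(k+1)/4}\cdot2\sqrt{mT2^{-k}}\le V+C\sqrt{mT}.\qquad∎$$

### A.2 Proof of Theorem 1

Let $\mathcal R=\mathbb E\sum_{t<T}r(p_t)$ and $A=m^{2/3}T^{1/3}$. Since $T\ge m$, we have $m\ell_T^2\le CA$ and $m^{3/4}T^{1/4}\le A\le\sqrt{mT}$. The rounds outside $\mathcal M$ contribute at most $CA$ to $\mathcal R$.

Fix $\tau>0$. For $t\in\mathcal M$, the identity in (11), together with (10) and $|x-\psi(x)|\le\tau$, gives
$$r(p_t)\le\tau\|p_t-\alpha^*\|_1+\sum_ip_{t,i}\psi(w_{i,t})+\sum_ip_{t,i}D_{i,n_i(t)}^2-\sum_i\alpha_i^*\psi(s_{i,t}).$$
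We sum over $t\in\mathcal M$ and take expectations. The first term contributes at most $\tau V$. In the second and third terms, the average over $p_t$ may be replaced by the value at the pulled arm. Each pair $(i,n_i(t))$ then occurs at most once.

*Second term.* By (14), $\psi(x+y)\le8\psi(x)+8\psi(y)$ for $x,y\ge0$. By (9) and (14), $\mathbb E\psi(D_{i,n})\le C\psi(n^{-1/2})$. By Lemma 3,
$$\sum_n\psi(\bar\epsilon_{i,n})\le C\sum_{n\le H_i}H_i^{1/4}n^{-3/4}+C\sum_n\psi(n^{-1/2})\le C\big(\sqrt{H_i}+1/\tau\big).$$
Also $\sum_i\mathbb E\sqrt{H_i}\le(m\sum_i\mathbb EH_i)^{1/2}\le\sqrt{mV}+CA$. So this term contributes at most $C(m/\tau+\sqrt{mV}+A)$.

*Third term.* Use $D^2\le\rho+D^3/\sqrt\rho$ with $\rho=(m/T)^{2/3}$. By (9), $\sum_n\mathbb ED_{i,n}^3\le C$. The contribution is at most $T\rho+Cm/\sqrt\rho\le CA$.

*Fourth term.* By (14) and Lemma 2, the contribution is at most $2\,\mathbb E\,\Xi-\mathbb E\,U\le CA$.

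The number $V$ is deterministic, and it is positive because $p_0\ne p_1$. The parameter $\tau$ appears only in the analysis, so we may take $\tau=\sqrt{m/V}$. We obtain
$$\mathcal R\le C\big(\sqrt{mV}+A\big). \tag{15}$$
Since $V\le8T/3$, this gives $\mathcal R\le C\sqrt{mT}$.

If $\lambda>0$, Cauchy–Schwarz gives
$$V^2\le\sum_{t=1}^T\sqrt{T/t}\cdot\mathbb E\sum_{t<T}\|p_t-\alpha^*\|_1^2\le\frac{2T\mathcal R}\lambda.$$
By (15), either $\mathcal R\le CA$ or $\mathcal R^3\le Cm^2T/\lambda$. As $\lambda\le2$, both cases give $\mathcal R\le C\lambda^{-1/3}A$. The theorem follows from the first inequality in (8). ∎

### A.3 Proof of Theorem 2

Let $\mathcal X=[0,1]\times\{0,1\}$, $\kappa((y,b),(y',b'))=yy'/4$ and $f(y,b)=b/2$. Then $\Delta_L=1$. Set
$$\gamma=\max\Big\{8\lambda_0,\ \frac1{16}\sqrt{\frac mT}\Big\}\le\frac1{16},\qquad q=\Big(\frac m{256\gamma^2T}\Big)^{1/3}\le1.$$
Arm $1$ always outputs $y=0$, and every other arm outputs $y=2\sqrt\gamma$. In the base instance, each bit $b$ is fair. In instance $j\in\{2,\dots,m\}$, the bit of arm $j$ instead has mean $1/2-4\gamma q$. The feature vector is determined by the arm, so (4) gives $R_T=\mathbb E\,r(\mathbf n(T)/T)$ in all these instances.

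In the base instance, $r(\alpha)=\gamma(1-\alpha_1)^2$, and the curvature is $\gamma/4$. In instance $j$, the loss is $\gamma(1-\alpha_1)^2-2\gamma q\alpha_j+1/4$. With $u=1-\alpha_1-\alpha_j\ge0$, this gives
$$r(\alpha)=\gamma\big[u^2+2u\alpha_j+(\alpha_j-q)^2\big].$$
The minimizer has $\alpha_j^*=q$ and $\alpha_1^*=1-q$, and $\|\alpha-\alpha^*\|_1\le2(u+|\alpha_j-q|)$. So every one of these instances has curvature at least $\gamma/8\ge\lambda_0$.

Suppose the regret on the base instance is less than $\gamma q^2/64$. Then $\mathbb E[T-n_1(T)]\le qT/8$, so some $j\ge2$ has $\mathbb E\,n_j(T)\le qT/(8(m-1))$. The event $\mathcal A=\{n_j(T)\le qT/2\}$ therefore has probability at least $3/4$.

The divergence per pull of arm $j$ is $-\frac12\log(1-64\gamma^2q^2)\le64\gamma^2q^2$. In (F3), we thus have
$$\mathsf D\le\frac{8\gamma^2q^3T}{m-1}=\frac m{32(m-1)}\le\frac1{16}.$$
So $\mathcal A$ has probability at least $1/2$ in instance $j$, and the regret there is at least $\gamma q^2/8$.

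In either case, some instance has regret at least
$$\frac{\gamma q^2}{64}=\frac{256^{-2/3}}{64}\,\gamma^{-1/3}\Big(\frac mT\Big)^{2/3}.$$
Substituting the value of $\gamma$ proves the theorem. ∎

### A.4 Proof of Theorem 3

We need one direction of the Honda–Takemura duality. We include a proof because $\inf h$ need not be attained.

**Lemma 4.** *If $d_i>0$ and $0<k<K_i$, there is $v>0$ with $1+v\inf h>0$ and $P_i\log(1+vh)>k$.*

*Proof.* Let $\Phi(v)=P_i\log(1+vh)$. Since $P^*h=0$, we have $\inf h\le0$. If $\inf h=0$, then $\Phi(v)\to\infty$ as $v\to\infty$, and we are done.

Otherwise, let $\bar v=-1/\inf h$. The function $\Phi$ is concave on $[0,\bar v)$, with $\Phi'(0)=d_i>0$. Put $v_0=\sup\{v\in[0,\bar v):\Phi'(v)\ge0\}$. We have $P_i[1/(1+vh)]=1-v\Phi'(v)$. By Fatou's lemma, the measure $dQ_0=dP_i/(1+v_0h)$ has mass $\rho\le1$, and $\rho=1$ if $v_0<\bar v$. Hence $Q_0h=(1-\rho)/v_0=(1-\rho)/\bar v$.

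For $\eta\in(0,1)$, consider the distribution $Q=(1-\eta)Q_0+(1-(1-\eta)\rho)\delta_x$. As $h(x)\to\inf h$, we have $Qh\to-\eta/\bar v<0$. Since $Q\ge(1-\eta)Q_0$,
$$K_i\le P_i\log(1+v_0h)-\log(1-\eta).$$
Letting $\eta\to0$ gives $K_i\le\Phi(v_0)$. By concavity of the logarithm, $\Phi(yv_0)\ge yK_i$ for $y\in(0,1)$. Take $y$ close to $1$. ∎

**Proof of part (a).** For $\delta>0$, let $N_\delta$ be the least $N\ge1$ such that $D_{j,n}+200n^{-1/4}\le\delta$ for all arms $j$ and all $n\ge N$. By (9), $N_\delta$ has exponentially decaying tails. If $n_j(t)\ge N_\delta$, then $w_{j,t}\le\delta$ and, by (10), $s_{j,t}\ge-\delta$.

**Step 1: the expected number of mixture rounds with $\Gamma_t>6\delta$ is $O(1)$.** In such a round, either $B_t>2\delta$ or $s_{j,t}<-\delta$ for some $j$.

In the first case, an arm with $w_{j,t}>\delta$ is pulled with conditional probability at least $\delta/204$. There are at most $mN_\delta$ such pulls in total. The expected number of these rounds is therefore at most $204m\,\mathbb EN_\delta/\delta$.

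In the second case, either arm $j$ is wrongly cleared, or it is mature and $N_\delta>\ell_t^2$. Lemma 1 bounds the first possibility. The second is bounded by $\sum_t\mathbb P(N_\delta>\ell_t^2)<\infty$.

**Step 2: mixture pulls of an arm with $d_i>0$.** Choose $\delta$ with $2\sqrt{6\delta}+7\delta<d_i$. Suppose arm $i$ is pulled in a mixture round with $\Gamma_t\le6\delta$. By (10) and (13), $w_{i,t}\ge s_{i,t}>\delta$, so $n_i(t)<N_\delta$. Together with Step 1, this shows that arm $i$ has $O(1)$ mixture pulls in expectation.

**Step 3: test pulls of that arm.** Fix $0<k<K_i$, and take $v$ from Lemma 4. Choose $\eta>0$ small enough that $1+v(\inf h-\eta)>0$ and that the bounded function $\varphi=\log(1+v(h-\eta))$ has $P_i\varphi>k$. Choose a new $\delta$ with $4\sqrt\delta+4\delta\le\eta/2$. Let $N'$ be the least $N\ge1$ such that all $n\ge N$ satisfy
$$\sum_{a\le n}\varphi(x_{i,a})\ge kn+5n^{5/6},\qquad n^{-1/2}\le\frac\eta2,\qquad v\le n^{1/6},\qquad1+v(\inf h-\eta)\ge n^{-1/6}.$$
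By Hoeffding's inequality, $\mathbb EN'<\infty$.

Suppose arm $i$ is pulled in a test round $t<T$ with $n=n_i(t)\ge\max\{N',(15N_\delta)^4\}$. Since the arm is young, $\ell_t\ge\sqrt n$. Every mature or uncleared arm has at least $n$ samples. For a cleared arm $j$, the bound $h_{j,t}\le201$ gives
$$\sqrt n\le\ell_t\le J_{j,t}\le201\,n_j(t)^{7/6}\le201\,n_j(t)^2.$$
Thus every arm has at least $n^{1/4}/15\ge N_\delta$ samples, and so $\Gamma_t\le4\delta$.

By (13), $h_{i,t}\ge h-\eta$. Hence $v$ is feasible in (7), and $J_{i,t}\ge kn+5n^{5/6}$. Because arm $i$ is not cleared, $kn<\ell_T+2\log\ell_T$. Combining this with Step 2,
$$\mathbb E\,n_i(T)\le\frac{\ell_T+2\log\ell_T}k+O(1).$$
Letting $k\uparrow K_i$ gives $\limsup_T\mathbb E\,n_i(T)/\log T\le1/K_i$.

**Step 4: consistency.** Fix $\varepsilon>0$, and let $\bar p=T^{-1}\sum_{t<T}p_t$. By Step 1 and (12), the expected number of times $t<T$ with $r(p_t)>\varepsilon/4$ is $O(\ell_T^2)$. Markov's inequality and convexity give $r(\bar p)\le\varepsilon/2$ with probability $1-O(\ell_T^2/T)$. Also $\mathbb E\|\mathbf n(T)/T-\bar p\|_2^2\le1/T$, and $r$ is Lipschitz. So the algorithm is consistent, and Theorem 4(a) supplies the matching lower limit. ∎

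**Proof of part (b).** Choose $\alpha^*$ to be positive on $S=\{i:d_i=0\}$. Let $\Pi$ be the orthogonal projection onto the span of $\{\mu_i-\mu^*:i\in S\}$.

For $i\in S$, integrate the identity in (13) against $P_i$ and use (12). This gives
$$|\langle\theta_t-\mu^*,\mu_i-\mu^*\rangle|\le\Gamma_t/\alpha_i^*.$$
The span is finite-dimensional, so $\|\Pi(\theta_t-\mu^*)\|=O(\Gamma_t)$. We also have $\|\theta_t-\mu_{\alpha_t}\|\le\Gamma_t$. Finally, since $d^\top\alpha_t\le\Gamma_t$,
$$\|(\mathrm{Id}-\Pi)(\mu_{\alpha_t}-\mu^*)\|\le\sum_{i\notin S}\alpha_{t,i}=O(\Gamma_t).$$
Together these give $\|\mu_{\alpha_t}-\mu^*\|=O(\Gamma_t)$. Separating the martingale part of $\hat\mu_T$ and the rounds outside $\mathcal M$, we obtain
$$T\big(\mathbb E\|\hat\mu_T-\mu^*\|^2\big)^{1/2}\le\sqrt T+2m\ell_T^2+O\Big(\Big\|\sum_{t\in\mathcal M}\Gamma_t\Big\|_{L^2}\Big). \tag{16}$$

Let $B=\sum_{t\in\mathcal M}B_t$. It differs from $\sum_{t\in\mathcal M}w_{I_{t+1},t}$ by a martingale with bounded increments. The latter sum is at most $\sum_i\sum_{n\le T}(\bar\epsilon_{i,n}+D_{i,n})$. By Lemma 3, the bound $H_i\le T$, and (9), we get $\|B\|_{L^2}=O(\sqrt T)$.

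Now apply Lemma 2 with $\tau=0$. By (11),
$$2U-\Xi\le\sum_{t\in\mathcal M}\sum_i\alpha_i^*s_{i,t}\le2B.$$
Consequently,
$$\|\Xi\|_{L^2}\le\tfrac12\|B\|_{L^2}+\tfrac14\|\Xi\|_{L^2}+C\sqrt{mT}.$$
The norm of $\Xi$ is finite by Lemma 2, because $U\le T$. So $\|\Xi\|_{L^2}=O(\sqrt T)$.

Since $\sum_{t\in\mathcal M}\Gamma_t\le2B+2\Xi$, inequality (16) gives $\mathbb E\|\hat\mu_T-\mu^*\|^2=O(1/T)$. The remaining claims follow from (4) and part (a). ∎

### A.5 Proof of Theorem 4

In both parts, we replace $P_i$ by a distribution $Q$ and mark quantities of the new instance with a prime. Since $\alpha_i^*=0$, the mixtures $(1-y)P^*+yQ$ with $y\in[0,1]$ are available in the new instance. By (3),
$$\min_\alpha L'(\alpha)\le L^*+y\,Qh+y^2. \tag{17}$$

**Part (a).** Assume $K_i<\infty$, and take $Q$ with $Qh<0$ and finite divergence. By (17), $\min L'<L^*$. On the face $\alpha_i=0$, however, $L'=L\ge L^*$. By compactness, there is $\varepsilon>0$ such that $r'(\alpha)\ge\varepsilon$ whenever $\alpha_i\le\varepsilon$. In the original instance, $r(\alpha)\ge d_i\varepsilon$ whenever $\alpha_i>\varepsilon$.

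Let $\mathcal A=\{n_i(T)\le\varepsilon T\}$. Consistency gives $\mathbb P(\mathcal A^c)+\mathbb P'(\mathcal A)=O(T^{\rho-1})$ for every $\rho>0$. By (F3),
$$\mathbb E[n_i(T)]\,\mathrm{KL}(P_i\|Q)\ge(1-\rho)\log T-O(1).$$
Divide by $\log T$, let $T\to\infty$ and then $\rho\to0$, and take the infimum over $Q$. The regret bound follows from (4).

**Part (b).** Let $\nu=P_ih^2$ and $\eta=bT^{-1/3}$, where the constant $b$ is chosen below. Take $T$ large enough that $\eta\le1/2$, and set $dQ=(1-\eta h)\,dP_i$. Since $P_ih=0$, this is a probability distribution, and
$$Qh=-\eta\nu,\qquad\mathrm{KL}(P_i\|Q)\le\eta^2,\qquad\|\mu_Q-\mu_i\|\le\eta.$$
By affine independence,
$$\omega:=\min\Big\{\Big\|\sum_jv_j\mu_j\Big\|:\ \sum_jv_j=0,\ \|v\|_1=1\Big\}>0.$$
Once $\eta\le\omega/2$, both instances have curvature at least $\lambda_0=\omega^2/4$. This value does not depend on $b$.

Taking $y=\eta\nu/2$ in (17) gives $\min L'\le L^*-\eta^2\nu^2/4$. By (3), $L'(\alpha)\ge L^*-\eta\nu\alpha_i$. So on the event $\mathcal A=\{n_i(T)\le\eta\nu T/8\}$, we have $r'(\mathbf n(T)/T)\ge\eta^2\nu^2/8$. By the assumed guarantee, (8) and Markov's inequality, we can fix $b$ so that $\mathbb P'(\mathcal A)\le1/4$ for all large $T$.

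If $\mathbb P(\mathcal A)\le3/4$, then $\mathbb E\,n_i(T)\ge\eta\nu T/32$. Otherwise, (F3) gives $\mathbb E\,n_i(T)\ge1/(2\eta^2)$. In both cases $\mathbb E\,n_i(T)=\Omega(T^{2/3})$. The last inequality in (8) now yields
$$R_T\ge\lambda_0\big(\mathbb E\,n_i(T)/T\big)^2=\Omega(T^{-2/3}).\qquad∎$$
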